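\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pf}{\medskip\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Learning Individualized Treatment Rules for Ordinal Treatments at an Additive Cost in the Number of Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf SUMMARY}: An individualized treatment rule (ITR) assigns treatment according to patient characteristics, and the candidate treatments are often ordered by strength. Methods for such ordinal treatments rest on the belief that the order saves patients, but the size of the saving has not been determined. We determine it under one assumption: each treatment has a potency, and every patient's mean reward is concave in potency. Consider $K$ treatments, a class of rules of logarithmic size $H$, and a target regret $\varepsilon$. Up to logarithmic factors, the minimax sample size is $KH/\varepsilon^2$ if nothing is known about the potencies, $(K+H)/\varepsilon^2$ if only their order is known, and $H/\varepsilon^2$ if their values are known. The ordinal rate is attained by a multi-stage version of outcome weighted learning. It needs no regression of the reward on covariates, never estimates the potencies, and does not require the optimal rule to lie in the class. It uses $O(\log\log K)$ stages, and this order is necessary. For linear rules with parallel boundaries and $p$ covariates, the sample size becomes $(p+K)/\varepsilon^2$. Order $pK/\varepsilon^2$ is unavoidable for small $\varepsilon$ if the trial has a single stage, or if concavity is weakened to unimodality.

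\section{Introduction}

A central task of precision medicine is to learn from a clinical study which treatment suits which patient. Qian and Murphy (2011) formulated this task as the maximization of a value function over ITRs. Zhao et al.\ (2012) turned it into weighted classification, an approach known as outcome weighted learning (OWL). In many studies the treatments are ordered, as with drugs ranked by strength or regimens ranked by intensity. Chen et al.\ (2018) argued that this setting is a problem of its own. Ordered labels say more than nominal ones, but unlike a numerical dose they do not say how far apart two treatments are. They proposed generalized OWL (GOWL), which fits parallel decision boundaries to duplicated data, and Xu et al.\ (2023) later proposed a sequential alternative. Both methods perform well in simulations. However, we know of no result that says how many patients the order can save.

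The two neighboring settings are better understood. For $K$ nominal treatments and a class of $e^H$ rules, regret $\varepsilon$ takes about $KH/\varepsilon^2$ patients (Auer et al., 2002; Li et al., 2022). The factor $K$ in the leading term can be removed when rewards are sparse (Erez et al., 2026), but dose-response curves are not sparse. For a numerical dose, one can smooth over nearby doses (Chen et al., 2016; Kallus and Zhou, 2018), and about $H/\varepsilon^3$ patients suffice under a Lipschitz condition (Krishnamurthy et al., 2020). Concavity in the dose gives order $1/\varepsilon^2$ when there are no covariates (Agarwal et al., 2013; Bubeck et al., 2015). With covariates, guarantees under concavity depend on the smoothness and dimension of the covariate effect (Li et al., 2019) or on a correct outcome model (Foster et al., 2021). All of these dose results use distances between doses. Methods for unimodal rewards use only the order (Combes and Proutiere, 2014), but they seek one treatment for everybody.

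To compare the three kinds of treatment fairly, we hold the model fixed and vary only what the investigator knows. Each treatment has a potency, and each patient's mean reward is a concave function of potency that may depend on the covariates in any way. Table 1 gives the resulting sample sizes. Knowing the order replaces the product of $K$ and $H$ by their sum. When $H\ge K$, knowing the distances as well gains only logarithmic factors.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\hline
Treatments & Known about the potencies & Patients needed for regret $\varepsilon$\\
\hline
Nominal & nothing & $KH/\varepsilon^2$\\
Ordinal & their order & $(K+H)/\varepsilon^2$\\
Interval & their values & $H/\varepsilon^2$\\
\hline
\end{tabular}
\caption{Minimax sample sizes up to logarithmic factors (Corollary 4.5).}
\end{table}

The ordinal row poses two challenges. The first is that the potencies cannot be estimated in general, so we cannot tell which treatments are close. A single treatment in the middle of the list may be far from both of its neighbors and may be the best one. The second is that we learn a rule and not an outcome model, so no patient's own reward curve is ever available.

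In this paper, we address both challenges with menu-based OWL (MOWL). Our first contribution is a way to choose, for each patient, a short menu of treatments on which every competing rule can be imitated. The menus are read off from reward curves averaged over pools of patients. Averaging can cancel slopes, but it cannot cancel curvature, because all curves bend the same way. We use this to show that each gap in a menu is either short in potency or nearly free of curvature, and we never need to know which. Our second contribution is a set of lower bounds. They show that the rates are sharp, and that the saving disappears if the order is unknown, the trial is not adaptive, or the curves are merely unimodal.

Some ingredients come from earlier work. Shrinking a competitor toward the current solution is the idea behind the one-dimensional kernel of Bubeck et al.\ (2021), and it is related to the star algorithm of Audibert (2007). Doubly logarithmic numbers of stages are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019; Jiang and Ma, 2024). To our knowledge, the treatment of an unknown scale and the additive rate are new.

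Section 2 sets up the problem and develops MOWL for known potencies. Section 3 removes the need to know them. Section 4 states the upper and lower bounds, and Section 5 discusses limitations and extensions. All proofs are in the Supplementary Materials.

\section{Menu-Based Outcome Weighted Learning for Known Potencies}

In this section, we describe the model and the basic learning step. We then apply the step in the simplest case, where the potencies are given.

\subsection{Outcome Weighted Learning and Treatment Scales}

Let $X\in\mathcal X$ denote the covariates, $A\in[K]=\{1,\dots,K\}$ the treatment, and $R\in[0,1]$ the reward, where $K\ge2$. A bounded reward of either sign can be rescaled to this range. Write $Q(x,a)=E(R\mid X=x,A=a)$. The value of a rule $\D:\mathcal X\to[K]$ is $\mathcal V(\D)=E\,Q(X,\D(X))$, and its regret relative to a class $\Pi$ of rules is
\[
\Delta(\D)=\sup_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\D).
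\]
Neither the optimal rule nor the estimated rule has to belong to $\Pi$, so $\Delta$ may be negative.

A trial enrolls $n\ge4$ independent patients, one at a time, in $B$ consecutive stages. An assignment may depend on external randomization, on the covariates and assignments so far, and on the rewards from earlier stages. A conventional trial has $B=1$, and a fully sequential trial has $B=n$. We write $\ell=\lceil\log_2 n\rceil$, and $c,C$ denote positive universal constants. Suprema over $\Pi$ are assumed measurable.

We say that $\Pi$ has complexity $H\ge1$ if it has at most $e^H$ distinct restrictions to any $n$ points. The linear rules of GOWL,
\[
\pi(x)=1+\sum_{k=1}^{K-1}I(x^T\beta+b_k>0),\qquad x\in\mathbb R^p,\tag{1}
\]
have complexity $H=(p+K)\log(nK)$ by Sauer's lemma applied to the duplicated covariates.

\paragraph{Condition C} There are distinct potencies $s_1,\dots,s_K$ such that $Q(x,a)=F(x,s_a)$ and $F(x,\cdot)$ is concave for every $x$.

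\medskip
We normalize the smallest potency to $0$ and the largest to $1$. We take $F(x,\cdot)$ to be the piecewise linear interpolant, so that $0\le F\le1$. The treatments are \emph{nominal} if nothing is known about the potencies. They are \emph{ordinal} if it is known that $s_1<\dots<s_K$, and they are on an \emph{interval} scale if these values are also known.

In the ordinal case, Condition C is unaffected by increasing transformations of the treatment labels. It covers $Q(x,a)=\mu(x)+\alpha(x)g(a)-\beta(x)\psi(g(a))$, where $g$ is any strictly increasing efficacy profile, $\psi$ is a convex toxicity and $\beta\ge0$. In particular, $g$ may be sigmoid. It also covers curves of the form $\mu(x)-|a-\D^*(x)|$, which are used in the simulations of Chen et al.\ (2018). No regularity in $x$ is assumed.

\subsection{The Menu Step}

A menu step improves a current rule $\D_0$. It takes a \emph{menu} $G_j\subseteq[K]$ for each $j\in[K]$, with $\{1,j,K\}\subseteq G_j$ and $|G_j|\le M$. It also takes a family $\M$ of \emph{tables} $m:[K]^2\to[K]$ with $m(j,b)\in G_j$. A table says what to give a patient whose current treatment is $j$ when a competing rule suggests $b$. The candidate rules are
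\[
\D_{m,\pi}(x)=m(\D_0(x),\pi(x)),\qquad m\in\M,\ \pi\in\Pi.
\]
We enroll $n_0=\lfloor n/B\rfloor$ new patients and randomize each one uniformly over $G_{\D_0(X)}$. The step returns a candidate that maximizes the OWL criterion
\[
\frac1{n_0}\sum_{i=1}^{n_0}\frac{R_i\,I(A_i=\D_{m,\pi}(X_i))}{P(A_i\mid X_i)}.\tag{2}
\]
The weights in (2) are at most $M$, however large $K$ is.

\subsection{Rounding a Rule to a Menu}

Suppose $s_1<\dots<s_K$. Put $\eta=1/n$ and fix $\tau\in[1/n,1/2]$. A \emph{cell} of $G_j$ is a pair $(g,g')$ of consecutive elements of $G_j$, where $g$ is the one nearer to $j$. It is \emph{long} if
\[
|g'-g|>1\quad\text{and}\quad|s_{g'}-s_g|>\tau\max\{\eta^2,|s_g-s_j|\}.\tag{3}
\]
For $U\in[0,1]$ we define a table $m_U$. Given $(j,b)$, let $t$ be the point of $[\eta,1-\eta]$ nearest to $s_b$. We describe the case $t\ge s_j$; the other case is its mirror image. If $t>s_j$, let $(g,g')$ be the cell with $s_g<t\le s_{g'}$, and put $\lambda=(s_g-s_j)/(t-s_j)$ and $\nu=(t-s_g)/(s_{g'}-s_g)$.
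\begin{enumerate}
\item[(i)] If $t-s_j<\eta^2$, then $m_U(j,b)=j$.
\item[(ii)] Otherwise, if $\lambda\ge1-\tau$, then $m_U(j,b)=g$ for $U\le(1-\tau)/\lambda$, and $m_U(j,b)=j$ for larger $U$.
\item[(iii)] Otherwise, $m_U(j,b)=g'$ for $U\le(1-\tau)\nu$, it equals $g$ for $(1-\tau)\nu<U\le1-\tau$, and it equals $j$ for $U>1-\tau$.
\end{enumerate}
For uniform $U$, this rounding keeps a fraction $1-\tau$ of the competitor's gain over $\D_0$, up to $2/n$ and the curvature inside long cells (Lemma S.2).

With known potencies we can avoid long cells altogether. Consider the points $s_j\pm\tau\eta^2(1+\tau)^i$, $i\ge0$, that lie in $[0,1]$. Let $G_j$ consist of $1,j,K$ and, for each such point, the nearest treatment at or below it and the nearest at or above it. Take $\M=\{m_U:0\le U\le1\}$. \emph{Interval MOWL} starts from any rule and performs $B$ such menu steps. In step $r$ it uses
\[
\tau_r=\tfrac12\,\sigma_0^{2/3^{r}},\qquad\text{where}\quad\sigma_0=\{B\ell(H+\ell)/n\}^{1/2}.
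\]

\section{Menu-Based Outcome Weighted Learning for Ordinal Treatments}

In this section, only the order of the potencies is known, so neither the menus nor the tables of Section 2.3 can be computed. We obtain menus from an additional scouting stage, and we let the criterion (2) choose the table.

\subsection{Pooling Patients over Blocks of Treatments}

Split $[K]$ into two intervals of nearly equal size, and continue until only singletons remain. We call the intervals so created \emph{blocks}. Each block has a sibling. Let $\J(j)$ be the set of blocks whose sibling contains $j$. These blocks partition $[K]\setminus\{j\}$, and there are at most $\lceil\log_2K\rceil$ of them. Given the current rule $\D_0$, define the \emph{pool} of a block $J$ and its pooled curve by
\[
S_J=\{x:J\in\J(\D_0(x))\},\qquad q_J(a)=E\{Q(X,a)I(X\in S_J)\},\quad a\in J.
\]

The scouting stage enrolls $n_0$ patients. For each one it draws a block uniformly from $\J(\D_0(X))$, and then a treatment uniformly from that block. We estimate $q_J(a)$ by
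\[
\hat q_J(a)=\min\Big\{1,\ \frac1{n_0}\sum_{i=1}^{n_0}\frac{R_i\,I(A_i=a,\ X_i\in S_J)}{P(a\mid X_i)}\Big\}.
\]
There are only $O(K\log K)$ such numbers, whereas a separate curve for each current treatment would involve $K^2$. Pooling is possible because all patients in $S_J$ have their current treatment on the same side of $J$.

\subsection{Menus from Pooled Curves}

Put $h=\tau^2/(8\ell)$ and $\theta_i=(1+h)^i/n$ for $i=0,1,\dots$, stopping at the first $i$ with $\theta_i\ge1$. Let $v_J$ maximize $\hat q_J$. Let $l_i$ and $r_i$ be the smallest and the largest $a\in J$ with $\hat q_J(a)\ge\hat q_J(v_J)-\theta_i$. Define
\[
G^J=J\cap\Big(\{v_J\}\cup\bigcup_i\{l_i-1,\,l_i,\,r_i,\,r_i+1\}\Big),\qquad G_j=\{j\}\cup\bigcup_{J\in\J(j)}G^J.\tag{4}
\]
The last level puts both endpoints of $J$ in $G^J$. Let $M=\max_j|G_j|$. We take $\M$ to be the family of all tables such that, for each $j$, the set $[K]$ splits into at most $5M$ intervals on which $m(j,\cdot)$ is constant. This family does not depend on the potencies, yet it contains the unknown tables $m_U$.

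\emph{Ordinal MOWL} with $T\ge0$ rounds has $B=2T+1$ stages. Stage one randomizes uniformly over $[K]$ and maximizes the OWL criterion over $\Pi$. Round $r=1,\dots,T$ consists of a scouting stage followed by a menu step, with
\[
\tau_r=\tfrac14\,\kappa_{r-1}^{-1/3},\qquad\text{where}\quad\kappa_r=K^{(2/3)^r/2}.
\]
The procedure does not need to know $H$. Its output is a cascade of $T+1$ rules from $\Pi$, joined by $T$ tables.

\subsection{Computation}

The menus (4) are explicit. For fixed $\pi$, the criterion (2) separates over $j$, and the best piecewise constant $m(j,\cdot)$ is found by dynamic programming over $b$. For finite $\Pi$, the running time is therefore polynomial in $n$, $K$ and $|\Pi|$. As in other work on empirical value maximization (Kitagawa and Tetenov, 2018), the search over a large class is not convex. Our results concern the exact maximizer.

\section{Statistical Learning Theory}

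In this section, we bound the regret of MOWL and show that the bounds cannot be improved beyond logarithmic factors. We also determine the order of the number of stages needed.

\subsection{Convergence Rates}

Our main result is the following.

\paragraph{Theorem 4.1 (Ordinal Treatments)} Suppose Condition C holds with unknown $s_1<\dots<s_K$, and $\Pi$ has complexity $H$. Ordinal MOWL with $T$ rounds satisfies
\[
E\,\Delta(\hat\D)\le C\,K^{(2/3)^T/2}\,\sigma,\qquad\text{where}\quad\sigma=\Big\{\frac{B\ell^3(H+\ell^4K)}{n}\Big\}^{1/2}.
\]
In particular, $E\,\Delta(\hat\D)\le C\sigma$ when $T=\lceil\log_{3/2}\log_2K\rceil$.

\medskip
The bound is uniform over the potencies, which may be spaced arbitrarily unevenly. It is also stable under misspecification. Suppose only that $E\max_a|Q(X,a)-Q^\circ(X,a)|\le\zeta$ for some $[0,1]$-valued $Q^\circ$ satisfying the assumption of the theorem. Then the same procedure satisfies the bound with $\sigma+\ell^2\zeta$ in place of $\sigma$.

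\paragraph{Theorem 4.2 (Interval Treatments)} Suppose Condition C holds with known potencies, and $\Pi$ has complexity $H$. For every $K$, interval MOWL with $B$ stages satisfies
\[
E\,\Delta(\hat\D)\le C\Big\{\frac{B\ell(H+\ell)}{n}\Big\}^{(1-3^{-B})/2}.
\]

The exponents for one, two and three stages are $1/3$, $4/9$ and $13/27$. With $B=\lceil\log_3\ell\rceil$, the exponent can be replaced by $1/2$.

\subsection{Lower Bounds}

The next theorem applies to all trials, including fully sequential ones. In each of its instances the optimal rule belongs to $\Pi$.

\paragraph{Theorem 4.3} In each case below, every trial has worst-case expected regret at least $c\min\{1,(W/n)^{1/2}\}$.
\begin{enumerate}
\item[(a)] The treatments are ordinal and satisfy Condition C, $\Pi$ consists of the $K$ constant rules, and $W=K$.
\item[(b)] Condition C holds with known potencies, $\mathcal X=[d]$, $\Pi=\{1,K\}^{\mathcal X}$, and $W=d$.
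\item[(c)] Each $Q(x,\cdot)$ is only assumed strictly unimodal in the known order, $\mathcal X=[d]$, $\Pi=[K]^{\mathcal X}$, and $W=Kd$.
\item[(d)] The treatments are nominal and satisfy Condition C, $K\ge8$, $N\ge K^4$, $\Pi$ is a suitable class of at most $NK$ rules, and $W=K\log N$.
\end{enumerate}

Parts (a)--(c) follow from the usual bandit argument. Part (c) shows that unimodality, which gives Fisher consistency for the modified duplication strategy of Chen et al.\ (2018), saves no patients in the worst case. Part (d) shows that concavity saves none either unless the order is known.

\subsection{The Number of Stages}

\paragraph{Theorem 4.4} Let $s_a=(a-1)/(K-1)$ be known, $\mathcal X=[d]$ and $\Pi=[K]^{\mathcal X}$. Suppose an integer $k\ge1$ satisfies
\[
k^{3^B}\le n/d\qquad\text{and}\qquad12\cdot2^B\,k^{(3^B-1)/2}\le K-1.
\]
Then every $B$-stage trial has expected regret at least $6^{-B}(kd/n)^{1/2}/96$ for some distribution satisfying Condition C.

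\medskip
Three choices of $k$ are informative.

First, take $B=1$, $n\ge dK^3$ and $k=\lfloor(K-1)/24\rfloor$. The regret is then at least $c(Kd/n)^{1/2}$; for $K<25$ use Theorem 4.3(b) instead. Thus no method of analysis obtains the additive rate from a conventional trial.

Second, take $n\ge d$, $K-1=\lceil12\cdot2^B\sqrt n\rceil$ and $k=\lfloor(n/d)^{3^{-B}}\rfloor$. The regret is at least $c\,6^{-B}(d/n)^{(1-3^{-B})/2}$, so the exponent in Theorem 4.2 is exact for every fixed $B$.

Third, take $d=K$, $n=K^4$ and the largest $k$ allowed by the second condition, which then implies the first. If $B\le(1-\delta)\log_3\log K$ for a fixed $\delta>0$, then $\log k\ge(\log K)^\delta$ for large $K$. Hence $6^{-B}\sqrt k$ exceeds every power of $\log n$, and the additive rate is out of reach. The order $\log\log K$ in Theorem 4.1 is therefore optimal.

\subsection{Minimax Rates}

\paragraph{Corollary 4.5} Assume Condition C and let $H\ge5\log K$. In the worst case over classes of complexity $H$, the minimax expected regret over all trials equals, up to a constant times a power of $\log n$,
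\[
\min\Big\{1,\sqrt{\frac{KH}n}\Big\},\qquad\min\Big\{1,\sqrt{\frac{K+H}n}\Big\},\qquad\min\Big\{1,\sqrt{\frac Hn}\Big\}
\]
for nominal, ordinal and interval treatments, respectively.

For ordinal treatments and the linear rules (1), the minimax expected regret is $\min\{1,\sqrt{(p+K)/n}\}$ up to such a factor. It is at least $c\sqrt{pK/n}$ if $B=1$ and $n\ge pK^3$. It is at least $c\min\{1,\sqrt{pK/n}\}$ if Condition C is replaced by unimodality.

\section{Conclusion}

Ordinal treatments occupy a distinct position between nominal treatments and numerical doses. When rewards are concave in an unknown potency, the cost of having many treatments and the cost of personalizing the choice add instead of multiplying. This saving has to be planned for, since it requires a trial with interim analyses.

Our results are statements about rates. We have not optimized the logarithmic factors, and they are too large for Theorem 4.1 to serve as a sample size formula. Several extensions remain open. One is to replace the exact maximization of (2) by a convex program in the manner of GOWL. Another is to control the regret of the patients enrolled in the trial, which our designs do not attempt. A third is to treat combinations of several ordinal treatments, each with its own unknown scale.

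\section*{Supplementary Materials}

\subsection*{S.1\quad Two Basic Lemmas}

\paragraph{Lemma S.1} Let $\mathcal F$ be a class of functions with values in $[0,M]$ and means at most $w$. Suppose it has at most $N$ distinct restrictions to any $n_0$ points. If $\mathbb P$ is the empirical mean of $n_0$ independent draws, then
\[
E\sup_{f\in\mathcal F}|\mathbb Pf-Ef|\le C\Big[\Big\{\frac{Mw\log(2N)}{n_0}\Big\}^{1/2}+\frac{M\log(2N)}{n_0}\Big].
\]

\pf Call the left side $Z$. Symmetrization and the maximal inequality for finitely many Rademacher sums (Boucheron et al., 2013) give $Z\le2E\{2\log(2N)\sup_f\mathbb Pf^2/n_0\}^{1/2}$. Since $f^2\le Mf$, Jensen's inequality gives $Z^2\le8M(w+Z)\log(2N)/n_0$. Solving for $Z$ proves the claim. \qed

\medskip
Consider a menu step with output $\D_1$, and condition on the earlier stages. Let
\[
\gamma=\sup_{m\in\M,\,\pi\in\Pi}\mathcal V(\D_{m,\pi})-\mathcal V(\D_0)
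\]
be the best available gain. Suppose the candidates have at most $N$ restrictions to any $n_0$ points. The summands in (2) lie in $[0,M]$ and have mean $\mathcal V(\D_{m,\pi})\le1$. The output falls short of the best candidate by at most twice the uniform deviation, and also by at most $1$. Hence Lemma S.1 gives
\[
E\,\Delta(\D_1)\le\Delta(\D_0)-\gamma+C\{M\log(2N)/n_0\}^{1/2}.\tag{S1}
\]

For a cell $(g,g')$, define its curvature at $x$ by
\[
\Gamma(x;g,g')=2F\big(x,(s_g+s_{g'})/2\big)-Q(x,g)-Q(x,g')\ge0.
\]
A concave function that vanishes at both ends of an interval is at most twice its value at the midpoint. So between $s_g$ and $s_{g'}$, the function $F(x,\cdot)$ exceeds its chord by at most $\Gamma(x;g,g')$. If $|g'-g|=1$, then $\Gamma=0$.

\paragraph{Lemma S.2} For all $x$, $j$ and $b$,
\[
\int_0^1Q(x,m_U(j,b))\,dU-Q(x,j)\ge(1-\tau)\{Q(x,b)-Q(x,j)\}-\frac2n-\sum\Gamma(x;g,g'),
\]
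where the sum is over the long cells of $G_j$. Moreover, each $m_U(j,\cdot)$ is constant on each of at most $5M$ intervals that partition $[K]$.

\pf Write $f=F(x,\cdot)$, which is concave with values in $[0,1]$. If $t\ne s_b$, then $t$ is a convex combination of $s_b$ and an endpoint of $[0,1]$, with weight at most $\eta$ on the endpoint. So $f(t)\ge f(s_b)-\eta$ in all cases. It suffices to bound the left side below by $(1-\tau)\{f(t)-f(s_j)\}-\eta-\sum\Gamma$. By symmetry, assume $t\ge s_j$.

In case (i) the left side is zero. Concavity on $[0,t]$ gives $f(t)-f(s_j)\le\{f(t)-f(0)\}(t-s_j)/t\le\eta^2/\eta=\eta$.

In case (ii) the left side is $(1-\tau)\{f(s_g)-f(s_j)\}/\lambda$. Concavity gives $f(s_g)-f(s_j)\ge\lambda\{f(t)-f(s_j)\}$.

In case (iii) the left side is $(1-\tau)\{\nu f(s_{g'})+(1-\nu)f(s_g)-f(s_j)\}$. This is at least $(1-\tau)\{f(t)-f(s_j)\}-\Gamma(x;g,g')$. Also,
\[
s_{g'}-s_g\ge t-s_g=(1-\lambda)(t-s_j)>\tau(t-s_j)\ge\tau\max\{\eta^2,s_g-s_j\}.
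\]
So either the cell is long, or $|g'-g|=1$ and $\Gamma=0$.

For the last claim, note that $t$ is nondecreasing in $b$, and that $\lambda$ and $\nu$ are monotone in $t$ within a cell. For fixed $U$, the three cases therefore contribute at most $1+2+2$ intervals in each of the at most $M-1$ cells. The point $t=s_j$ contributes at most one more. \qed

\medskip
Set $j=\D_0(X)$ and $b=\pi(X)$ in Lemma S.2, take expectations, and take the supremum over $\pi$. Whenever $\M$ contains every $m_U$, we obtain
\[
\gamma\ge(1-\tau)\Delta(\D_0)-\frac2n-E\sum\Gamma(X;g,g'),\tag{S2}
\]
where the sum is over the long cells of $G_{\D_0(X)}$.

\subsection*{S.2\quad Proof of Theorem 4.1}

Since the regret is at most $1$, we may assume $\sigma\le1$. Then $\lceil\log_2K\rceil\le\ell$, $\ell^2K\le2n_0$, $n_0\ge n/(2B)$, and every $\tau_r$ lies in $[1/n,1/2]$.

Fix a round, its current rule $\D_0$ and its scouting data. For a block $J$, let $u_J$ be the endpoint of $J$ next to its sibling. Define the estimation error and the \emph{rise} of $J$ by
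\[
e_J=\frac1n+\max_{a\in J}|\hat q_J(a)-q_J(a)|,\qquad\rho_J=\{q_J(v_J)-q_J(u_J)\}_+ .
\]
Let $g,g'$ be consecutive elements of $G^J$, with $g$ nearer to $u_J$. We call the pair \emph{$J$-long} if it satisfies (3) with $u_J$ in place of $j$. Each menu contains both endpoints of each of its blocks. So a long cell of $G_j$ lies inside one block $J\in\J(j)$. It is $J$-long because $|s_g-s_j|\ge|s_g-s_{u_J}|$.

The first lemma shows that the pooled curve is nearly flat on long cells.

\paragraph{Lemma S.3} A block $J$ has at most $4\ell/\tau$ $J$-long cells. On each of them, the oscillation $\omega$ of $q_J$ over the treatments from $g$ to $g'$ is at most $h\rho_J+10e_J$.

\pf By symmetry, let $J$ lie to the right of its sibling. We drop the subscript $J$, so that $u=\min J$ and $g<g'$.

Let $y_1<\dots<y_k$ be the values of $s_g-s_u$ for the $J$-long cells. Then $y_2>\tau\eta^2\ge n^{-3}$, $y_{i+1}>(1+\tau)y_i$ and $y_k\le1$. Since $\log_2(1+\tau)\ge\tau$, we get $k\le2+3\ell/\tau\le4\ell/\tau$.

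Now put $\delta(a)=q(v)-q(a)$ and $\hat\delta(a)=\hat q(v)-\hat q(a)\ge0$. The function $\delta$ is convex in potency, $\delta(v)=0$, and $|\delta-\hat\delta|\le2e$. Fix a $J$-long cell, and let $\delta_{\min}$ be the minimum of $\delta$ on $\{g,\dots,g'\}$. We claim that
\[
\omega\le h(\delta_{\min})_++5e.\tag{S3}
\]
The cell lies on one side of $v$, because $v\in G^J$. Suppose $v\le g$; the other side is handled in the same way with $l_i$ in place of $r_i$. Let $i$ be the least index with $r_i\ge g'$. By convexity, $\delta\le\max\{0,\delta(r_i)\}\le\theta_i+2e$ on the cell.

If $i=0$, then $\delta\ge-2e$ and $\theta_0\le e$ give $\omega\le5e$. If $i\ge1$, then $r_{i-1}<g'$, and both $r_{i-1}$ and $r_{i-1}+1$ belong to $G^J$. Since $g$ and $g'$ are consecutive in $G^J$ and $g'>g+1$, this forces $r_{i-1}<g$. Hence $\hat\delta>\theta_{i-1}$ throughout the cell, and $\delta_{\min}>\theta_{i-1}-2e$. Therefore
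\[
\omega\le\theta_i-\theta_{i-1}+4e=h\theta_{i-1}+4e\le h\delta_{\min}+5e,
\]
which proves (S3).

If $\delta_{\min}\le0$, the lemma follows from (S3). If $g'\le v$, convexity gives $\delta_{\min}\le\max\{\delta(u),0\}=\rho$, and the lemma again follows. In the remaining case, $v\le g$ and $\delta_{\min}>0$, so $v<g$. Convexity and $J$-longness then give
\[
\omega\ge\delta(g')-\delta(g)\ge\delta(g)\,\frac{s_{g'}-s_g}{s_g-s_v}\ge\delta(g)\,\frac{s_{g'}-s_g}{s_g-s_u}\ge\tau\delta_{\min}\ge2h\delta_{\min}.
\]
Combined with (S3), this yields $h\delta_{\min}\le5e$, and so $\omega\le10e$. \qed

\medskip
The second lemma shows that the rises of all blocks can be collected as a gain by a single candidate rule.

\paragraph{Lemma S.4} $\sum_J\rho_J\le\gamma$.

\pf Let $q^j(a)=E\{Q(X,a)I(\D_0(X)=j)\}$, which is concave in potency. The curve $q_J$ is the sum of the $q^j$ with $J\in\J(j)$. Hence
\[
\sum_J\rho_J\le\sum_j\sum_{J\in\J(j)}\{q^j(v_J)-q^j(u_J)\}_+ .
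\]
Fix $j$. We show that the inner sum is at most $\max_{g\in G_j}q^j(g)-q^j(j)$. This is clear if no term is positive. Otherwise, by symmetry, some block to the right of $j$ has a positive term. Let $J$ be the farthest such block. By concavity, $q^j$ is increasing on $\{1,\dots,u_J\}$. So the blocks to the left of $j$ contribute zero. The nearer blocks on the right are disjoint subintervals of $\{j,\dots,u_J\}$, so together they contribute at most $q^j(u_J)-q^j(j)$. The inner sum is thus at most $q^j(v_J)-q^j(j)$, and $v_J\in G_j$.

Finally, the table that sends $(j,b)$ to a maximizer of $q^j$ over $G_j$, for every $b$, belongs to $\M$. Its gain is $\sum_j\{\max_{g\in G_j}q^j(g)-q^j(j)\}$. \qed

\paragraph{The gain in one round} For a $J$-long cell, $E\{\Gamma(X;g,g')I(X\in S_J)\}$ equals twice the interpolated value of $q_J$ at the midpoint, minus $q_J(g)+q_J(g')$. It is therefore at most $2\omega$. By Lemma S.3, the choice $h=\tau^2/(8\ell)$, and Lemma S.4, the last term of (S2) is at most
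\[
\sum_J\frac{8\ell}\tau(h\rho_J+10e_J)\le\tau\gamma+\frac{80\ell}\tau\sum_Je_J .
\]
By Lemma S.2, $\M$ contains every $m_U$, so (S2) applies. Solving for $\gamma$ gives
\[
\Delta(\D_0)-\gamma\le\frac{2\tau}{1+\tau}\Delta(\D_0)+\frac2n+\frac{80\ell}\tau\sum_Je_J.\tag{S4}
\]

\paragraph{The scouting error} Put $w_J=P(X\in S_J)$. The summands of $\hat q_J(a)$ lie in $[0,\ell|J|]$ and have mean $q_J(a)\le w_J$. Truncation at $1$ can only reduce the error. Lemma S.1 with $N=|J|$ gives
\[
Ee_J\le\frac1n+C\Big\{\ell\Big(\frac{|J|w_J}{n_0}\Big)^{1/2}+\frac{\ell^2|J|}{n_0}\Big\}.
\]
There are fewer than $2K$ blocks, $\sum_Jw_J\le\ell$ and $\sum_J|J|\le\ell K$. By the Cauchy--Schwarz inequality and $\ell^2K\le2n_0$,
\[
\sum_JEe_J\le C\ell^2(K/n_0)^{1/2}\le C\sigma/\ell.\tag{S5}
\]

\paragraph{The error of the menu step} There are at most $\ell/h+2$ levels $\theta_i$, and each menu uses at most $\ell$ blocks. So $M\le C\ell^3/\tau^2$. For each $j$, the function $m(j,\cdot)$ is specified by $5M$ endpoints and $5M$ values, so $|\M|\le K^{10MK}$. We may thus take $\log N=H+10MK\ell$ in (S1). Its last term is then at most
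\[
C\{(\ell^3H/\tau^2+\ell^7K/\tau^4)/n_0\}^{1/2}\le C\sigma/\tau^2.\tag{S6}
\]

\paragraph{The recursion} Let $\Delta_r$ be the expected regret after round $r$. Combining (S1) and (S4)--(S6) gives
\[
\Delta_r\le\frac{2\tau_r}{1+\tau_r}\Delta_{r-1}+\frac{C_1\sigma}{\tau_r^2}.
\]
Stage one is a menu step with $G_j=[K]$ and the single table $m(j,b)=b$. So (S1) gives $\Delta_0\le C_2\kappa_0\sigma$, where $\kappa_0=\sqrt K$ and we may take $C_2\ge32C_1$. If $\Delta_{r-1}\le C_2\kappa_{r-1}\sigma$, then
\[
\Delta_r\le(C_2/2+16C_1)\,\kappa_{r-1}^{2/3}\,\sigma\le C_2\kappa_r\sigma .
\]
This proves the bound by induction. For $T=\lceil\log_{3/2}\log_2K\rceil$ we have $\kappa_T\le\sqrt2$.

For the statement on misspecification, define all values, curves and curvatures using $Q^\circ$. This increases $\sum_JEe_J$ by at most $\ell\zeta$, adds $2\zeta$ to (S1), and changes the final regret by at most $2\zeta$. The recursion therefore holds with $\sigma+\ell^2\zeta$ in place of $\sigma$. \qed

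\subsection*{S.3\quad Proof of Theorem 4.2}

We may assume $\sigma_0\le1$. Then $1/n\le\tau_r\le1/2$, and the menus of Section 2.3 have size $M\le C\ell/\tau$.

If one of the points $s_j\pm\tau\eta^2(1+\tau)^i$ lies strictly inside a cell, then by construction that cell consists of two adjacent treatments. Any other cell has length at most $\tau\max\{\eta^2,|s_g-s_j|\}$. So no cell is long, and (S2) gives $\Delta(\D_0)-\gamma\le\tau\Delta(\D_0)+2/n$.

For fixed $(j,b)$, the value $m_U(j,b)$ changes at most twice as $U$ increases. So we may take $N=(2n+1)e^H$ in (S1). The expected regret after step $r$ then satisfies
\[
\Delta_r\le\tau_r\Delta_{r-1}+C_1\sigma_0\tau_r^{-1/2},\qquad\Delta_0\le1 .
\]
With $\tau_r=\frac12\sigma_0^{2/3^r}$ and $C_2=\max\{1,2\sqrt2C_1\}$, induction gives $\Delta_r\le C_2\sigma_0^{1-3^{-r}}$. \qed

\subsection*{S.4\quad Proof of Theorem 4.3}

In all lower bounds, rewards are Bernoulli with means in $[1/4,3/4]$. Two such laws whose means differ by $z$ have Kullback--Leibler (KL) divergence at most $16z^2/3$. By the chain rule, the divergence between two laws of a trial is the expected sum of these terms over the patients. By Pinsker's inequality, a divergence of at most $1/8$ changes any probability by at most $1/4$.

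Some instances below have tied potencies or flat stretches. Perturbing the potencies slightly while keeping $F$ makes them distinct, and in part (c) makes the curves strictly unimodal. The expected regret of a fixed trial is continuous under this perturbation, so the bounds carry over.

\paragraph{Parts (a)--(c)} Let $X$ be uniform on $[d]$, with $d=1$ in (a). Give each covariate value an independent index $\vartheta$, uniform on a set of size $k$, and the curve $1/2+\epsilon f_\vartheta(a)$. Here $\epsilon^2=\min\{1/16,kd/(100n)\}$.

In (b), take $k=2$ and $f_\pm(a)=\pm(2s_a-1)$. In (a) and (c), take $k=K$ and $f_\vartheta(a)=I(a=\vartheta)$. The latter equals $1-|s_a|$ for the tied potencies $s_a=\operatorname{sign}(a-\vartheta)$, before normalization. In every case $\max_af_\vartheta(a)=1$ and $\sum_\vartheta f_\vartheta(a)^2\le2$. Also, for each $a$, at least half of the indices have $f_\vartheta(a)\le0$.

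Fix a covariate value $x$, and consider the auxiliary law in which its curve is replaced by the constant $1/2$. Under this law the data are independent of its index $\vartheta$. So $f_\vartheta(\hat\D(x))\le0$ with probability at least $1/2$. The divergence from the auxiliary law to the true joint law of indices and data is at most $(16/3)\epsilon^2(2/k)(n/d)<1/8$. Hence, under the true law, the trial loses at least $\epsilon$ at $x$ with probability at least $1/4$. Losses are nonnegative, so averaging over $x$ gives expected regret at least $\epsilon/4$.

\paragraph{Part (d)} Let $X$ be uniform on $\{-1,1\}^N$. For $i\in[N]$ and $a\in[K]$, let $P_{i,a}$ be the law with
\[
Q(x,b)=1/2+\epsilon x_iI(b=a),\qquad\epsilon^2=\min\{1/16,\ K\log N/(64n)\}.
\]
This is linear in potency when treatment $a$ has potency $1$ and the others have potency $0$. Let $\pi_{i,a}$ give treatment $a$ when $x_i=1$, and a fixed other treatment otherwise. Let $\Pi$ consist of these rules. Under $P_{i,a}$, the rule $\pi_{i,a}$ is optimal, and any rule $\D$ has regret at least $\epsilon\{1/2-P(\D(X)=a)\}$.

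Let $\mathcal E_a$ be the event that the trial assigns $a$ at most $8n/K$ times and that its output gives $a$ to at most a quarter of the population. At most $K/8+3\le K/2$ of these events can fail together. So, under the law $P_0$ with $Q\equiv1/2$, some $a$ has $P_0(\mathcal E_a)\ge1/2$. Fix this $a$.

Let $\xi_t$ indicate that patient $t$ is among the first $\lfloor8n/K\rfloor$ patients assigned to $a$. Put $Y_t=2R_t-1$, and write $X_{t,i}$ for coordinate $i$ of $X_t$. Define
\[
L_{i,t}=\prod_{t'\le t}(1+2\epsilon\,\xi_{t'}X_{t',i}Y_{t'}),\qquad\bar L_t=\frac1N\sum_iL_{i,t}.
\]
On $\mathcal E_a$, the variable $L_{i,n}$ is the likelihood ratio of $P_{i,a}$ to $P_0$. Under $P_0$, each $Y_t$ is a uniform sign independent of the past and of $(X_t,\xi_t)$. So $\bar L_t$ is a martingale with mean one, and
\[
E_0L_{i,t}^2\le(1+4\epsilon^2)^{8n/K}\le\sqrt N .
\]
Next, $X_t$ has independent uniform coordinates and is independent of the $L_{i,t-1}$. Bounding $\xi_t$ by $1$ gives
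\[
E_0(\bar L_t-\bar L_{t-1})^2\le\frac{4\epsilon^2}{N^2}E_0\Big(\sum_iL_{i,t-1}X_{t,i}\Big)^2=\frac{4\epsilon^2}{N^2}\sum_iE_0L_{i,t-1}^2\le\frac{4\epsilon^2}{\sqrt N}.
\]
Since $K\le N^{1/4}$, it follows that $\operatorname{Var}_0(\bar L_n)\le K\log N/(16\sqrt N)\le1/(4e)<1/9$. Therefore
\[
\frac1N\sum_iP_{i,a}(\mathcal E_a)=E_0\{\bar L_nI(\mathcal E_a)\}\ge\frac12-\frac12E_0|\bar L_n-1|\ge\frac13 .
\]
The regret is at least $\epsilon/4$ on $\mathcal E_a$ and is always nonnegative. So for some $i$ the expected regret is at least $\epsilon/12$. \qed

\subsection*{S.5\quad Proof of Theorem 4.4}

\paragraph{Nested curves} Let $\mathcal C$ be the set of concave functions $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$ and slopes in $[-1,1]$. Such functions take values in $[0,1/2]$. Let $\varphi_-,\varphi_+\in\mathcal C$ be the tents of height $1/4$ with peaks at $1/4$ and $3/4$.

For $r\in[B]$, put $k_r=k^{3^{B-r}}$ and split $[1/4,3/4]$ into $k_r$ windows of width $w=1/(2k_r)$. For the $i$th window $[t,t+w]$ and $\varphi\in\mathcal C$, define $\mathcal S_{r,i}\varphi$ as follows. On the window it equals $1/4+(w/3)\varphi((s-t)/w)$. On each side of the window it is linear, and it vanishes at $0$ and $1$. The outer slopes have absolute value in $[1/3,1]$ and the inner slopes in $[0,1/3]$. Hence $\mathcal S_{r,i}\varphi\in\mathcal C$.

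Let $X$ be uniform on $[d]$. For each covariate value, draw independent uniform indices $i_r\in[k_r]$ and a uniform sign, and use the curve
\[
f=1/4+\alpha_0\,\mathcal S_{1,i_1}\cdots\mathcal S_{B,i_B}\varphi_\pm,\qquad\alpha_0=(k^{3^B}d/n)^{1/2}\le1 .
\]
The indices determine nested intervals $W_1\supset\dots\supset W_B$. Define the truncated curve $f_r=1/4+\alpha_0\,\mathcal S_{1,i_1}\cdots\mathcal S_{r,i_r}0$. It agrees with $f$ outside the interior of $W_r$. Inside, the two differ by at most $\alpha_r/2$, where $\alpha_r=\alpha_0\prod_{r'\le r}(6k_{r'})^{-1}$. Direct calculation gives
\[
\alpha_B=6^{-B}(kd/n)^{1/2},\qquad\frac{\alpha_r^2}{k_r}=\frac{36^{B-r}\alpha_B^2}k,\qquad\sum_{r=1}^B\frac{\alpha_r^2}{k_r}\le\frac d{35n}.
\]

\paragraph{Change of measure} Fix a covariate value $x$. Consider the auxiliary law in which patients of stage $r$ with covariate $x$ respond according to $f_r$, and everything else is unchanged. Under this law, the assignments in stage $r$ and the indices $i_1,\dots,i_{r-1}$ are jointly independent of $i_r$. So the expected number of these patients who are treated in the interior of $W_r$ is at most $n/(dk_r)$. The divergence from the auxiliary law to the true joint law of parameters and data is therefore at most
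\[
\sum_{r=1}^B\frac n{dk_r}\cdot\frac{16}3\cdot\frac{\alpha_r^2}4\le\frac4{105}<\frac18 .
\]
Under the auxiliary law, the sign is independent of the data and the indices. So with probability at least $1/2$, the potency recommended at $x$ is at the midpoint of $W_B$ or on the side of it away from the peak. Under the true law, this has probability at least $1/4$.

Since $\varphi_\pm(1/2)=1/6$, concavity shows that such a recommendation is at least $\alpha_B/12$ below the peak of $f$. The interval $W_B$ has length $2^{-B}k^{-(3^B-1)/2}\ge12/(K-1)$. So some treatment lies within $|W_B|/24$ of the peak, and its mean reward is within $\alpha_B/24$ of the maximum. The expected loss at $x$ relative to the best treatment is thus at least $\alpha_B/96$. Averaging over $x$ completes the proof. \qed

\subsection*{S.6\quad Proof of Corollary 4.5}

The nominal upper bound is (S1) for uniform randomization, as in stage one of ordinal MOWL. The other two upper bounds are Theorem 4.1 with $T=\lceil\log_{3/2}\log_2K\rceil$ and Theorem 4.2 with $B=\lceil\log_3\ell\rceil$.

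Theorem 4.3(b) with $d=\lfloor H/\log2\rfloor$ gives the interval lower bound. Together with part (a), it gives the ordinal lower bound. For nominal treatments with $K\ge8$, use part (d) with $N=\lfloor e^H/K\rfloor$, which satisfies $N\ge K^4$ and $\log N\ge H/2$. For $K<8$, part (b) suffices.

For the linear rules (1), the upper bound is Theorem 4.1 with $H=(p+K)\log(nK)$. On the $p$ standard basis vectors, these rules realize every map to $[K]$: take $b_k=-k-1/2$ and let $\beta$ list the desired treatments. The lower bounds therefore follow from Theorem 4.3(a)--(c) and Theorem 4.4 with $d=p$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. \emph{SIAM Journal on Optimization} 23, 213--240.
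\item Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems} 20.
\item Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 48--77.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{Conference on Learning Theory}.
\item Bubeck, S., Eldan, R., and Lee, Y. T. (2021). Kernel-based methods for bandit convex optimization. \emph{Journal of the ACM} 68(4).
\item Chen, G., Zeng, D., and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. \emph{Journal of the American Statistical Association} 111, 1509--1521.
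\item Chen, J., Fu, H., He, X., Kosorok, M. R., and Liu, Y. (2018). Estimating individualized treatment rules for ordinal treatments. \emph{Biometrics} 74, 924--933. arXiv:1702.04755.
\item Combes, R. and Proutiere, A. (2014). Unimodal bandits: regret lower bounds and optimal algorithms. \emph{International Conference on Machine Learning}.
\item Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., and Rakhlin, A. (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.
\item Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
\item Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems} 32.
\item Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.
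\item Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. \emph{International Conference on Artificial Intelligence and Statistics}.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Krishnamurthy, A., Langford, J., Slivkins, A., and Zhang, C. (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. \emph{Journal of Machine Learning Research} 21. arXiv:1902.01520.
\item Li, W., Chen, N., and Hong, L. J. (2019). A dimension-free algorithm for contextual continuum-armed bandits. arXiv:1907.06550.
\item Li, Z., Ratliff, L., Nassif, H., Jamieson, K., and Jain, L. (2022). Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357.
\item Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. \emph{Annals of Statistics} 44, 660--681.
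\item Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.
\item Xu, Y., Wood, A. M., Roberts, D. J., and Tom, B. D. M. (2023). Sequential re-estimation learning of optimal individualized treatment rules among ordinal treatments with application to recommended intervals between blood donations. arXiv:2302.11638.
\item Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.
\end{list}

\end{document}
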